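# A short proof of the relation between harmonic and refined Ritz vectors for symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real symmetric matrix, Sleijpen and van den Eshof showed that the harmonic Ritz vector of the first harmonic Ritz value on either side of the shift is a refined Ritz vector for the point midway between that value and the shift. They also gave a converse. We prove both statements under the usual assumption that the search subspace contains no eigenvector with eigenvalue equal to the shift. The proof uses the fact that a concave function that is positive at a point has at most one zero on each side of it. It needs neither the optimality of Lehmann's intervals nor a variational principle for harmonic Ritz values.

**Key words.** harmonic Rayleigh–Ritz; refined Ritz vectors; Lehmann intervals; interior eigenvalues; concavity

**AMS subject classification.** 65F15, 65F50

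## 1 Introduction

Subspace methods for a large real symmetric eigenvalue problem

$$Ax=\lambda x$$

must extract an approximation to $x$ from a search subspace. When $\lambda$ lies inside the spectrum, two common choices are harmonic Rayleigh–Ritz [7, 8], which imposes an orthogonality condition involving a shift $\sigma$, and refined Rayleigh–Ritz [3], which minimizes the residual for a target $\xi$.

Sleijpen and van den Eshof [9, Theorem 4.1] showed that the two methods deliver the same vector when $\sigma$ and $\xi$ are suitably matched. This is the central theorem of their paper: their analysis of optimal shifts and of inclusion intervals rests on it. Their proof appeals to the optimality of Lehmann's intervals [5].

The same relation appears, in other terminology, in work on eigenvalue enclosures by Davies and Plum [2, Theorem 11] and by Barrenechea, Boulton and Boussaïd [1, Lemma 8]. Theirs is the simplest earlier argument that we know. It replaces Lehmann's theorem by an extremal characterization of the reciprocals of the shifted harmonic Ritz values. We show that this too can be dropped: the definition of a harmonic Ritz value is enough, and one argument covers both directions and both sides of the shift.

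Section 2 defines the two methods. Section 3 contains the theorem and its proof, followed by a discussion of the assumption on the shift and a comparison with the earlier proofs. In Section 4 we use the same matrix polynomial to derive the two a priori bounds of [9].

## 2 Harmonic and refined Rayleigh–Ritz

Let $A\in\mathbb R^{n\times n}$ be symmetric, and let the columns of $V\in\mathbb R^{n\times k}$ form an orthonormal basis of the search subspace $\mathcal V$. All norms are Euclidean.

A real number $\tilde\theta$ and a unit vector $\tilde u\in\mathcal V$ form a *harmonic Ritz pair* for the shift $\sigma$ if

$$(A-\tilde\theta I)\tilde u\perp(A-\sigma I)\mathcal V .$$

In terms of the symmetric $k\times k$ matrix

$$M(t)\equiv V^T(A-\sigma I)(A-tI)V, \tag{1}$$

this says that $\tilde u=Vz$ with $M(\tilde\theta)z=0$. So the harmonic Ritz values are the points at which $M$ is singular. We write $\tilde\theta_1$ for the smallest one greater than $\sigma$ and $\tilde\theta_{-1}$ for the largest one less than $\sigma$. Either may fail to exist.

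A *refined Ritz vector* for the target $\xi$ is a vector $\hat u$ that attains

$$\nu_\xi\equiv\min_{u\in\mathcal V,\ \|u\|=1}\|(A-\xi I)u\| .$$

Thus $\nu_\xi^2$ is the smallest eigenvalue of $V^T(A-\xi I)^2V$, and the refined Ritz vectors are the vectors $Vz$ with $z$ a unit eigenvector for that eigenvalue.

## 3 The relation between the two methods

### 3.1 The theorem

The idea is to move $t$ away from $\sigma$ and follow the smallest eigenvalue of $M(t)$. Both methods describe the point at which it reaches zero. In the statement, either all upper or all lower signs are to be taken.

**Theorem 3.1** (Sleijpen, van den Eshof [9, Theorem 4.1]). *Assume that $(A-\sigma I)V$ has full rank. For real $\xi$ the following are equivalent:*

*(a) $\tilde\theta_{\pm1}$ exists and $\xi=\frac12(\sigma+\tilde\theta_{\pm1})$;*

*(b) $\sigma=\xi\mp\nu_\xi$.*

*If they hold, then $\tilde\theta_{\pm1}=\xi\pm\nu_\xi$ and $\nu_\xi=\frac12|\sigma-\tilde\theta_{\pm1}|$, and the harmonic Ritz vectors for $\tilde\theta_{\pm1}$ are exactly the refined Ritz vectors for $\xi$. In particular, if either vector is unique up to sign, then so is the other, and they agree up to sign.*

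*Proof.* The smallest eigenvalue of $M(t)$,

$$\varphi(t)\equiv\min_{\|z\|=1}z^TM(t)z ,$$

is a minimum of affine functions of $t$, so it is concave on $\mathbb R$ and hence continuous. The rank assumption gives $\varphi(\sigma)>0$. Therefore, as $t$ leaves $\sigma$ in either direction, $\varphi$ has at most one zero and stays positive until it reaches it. The matrix $M(t)$ is nonsingular where $\varphi(t)>0$ and singular where $\varphi(t)=0$. Hence

$$\varphi(t)=0\iff t=\tilde\theta_1\ \text{ or }\ t=\tilde\theta_{-1}. \tag{2}$$

Now take $t=2\xi-\sigma$. Completing the square in (1) gives

$$M(t)=V^T(A-\xi I)^2V-(\xi-\sigma)^2I,\qquad\text{so}\qquad\varphi(t)=\nu_\xi^2-(\xi-\sigma)^2 . \tag{3}$$

By (2) and (3) respectively, (a) and (b) both say that $\varphi(t)=0$ and $\pm(\xi-\sigma)\ge0$. Together they give the formulas for $\tilde\theta_{\pm1}$ and $\nu_\xi$. Finally, when $\varphi(t)=0$, (3) shows that the null space of $M(t)$ is the eigenspace of $V^T(A-\xi I)^2V$ for $\nu_\xi^2$. So the two sets of vectors coincide. ∎

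Condition (a) is the rule in [9] for choosing $\xi$ when $\sigma$ is given, and (b) is the rule for choosing $\sigma$ when $\xi$ is given. A small example shows the role of the harmonic Ritz values nearest to the shift.

**Example 3.1.** Let $A=\operatorname{diag}(-2,1,3)$, $V=I$ and $\sigma=0$. Then $M(t)=\operatorname{diag}(4+2t,\,1-t,\,9-3t)$, and the zeros of $\varphi$ are $\tilde\theta_{-1}=-2$ and $\tilde\theta_1=1$. At the remaining harmonic Ritz value, $t=3$, the matrix is singular but $\varphi(3)=-2$. Accordingly, its harmonic Ritz vector $e_3$ differs from the refined Ritz vector $e_2$ for the midpoint $\xi=3/2$.

### 3.2 The rank assumption

The rank assumption is made in [9, Section 3], although it is not repeated in Theorem 4.1 there. It is also Assumption 3 in [1]. It excludes no case in which $\tilde\theta_{\pm1}$ is defined. Indeed, if the null space $N$ of $(A-\sigma I)V$ is nontrivial, then $M(t)$ vanishes on $N$ for every $t$. Every real number is then a harmonic Ritz value, and there is no first one on either side of $\sigma$.

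One could extend the definition to this case by discarding the pairs with $(A-\sigma I)\tilde u=0$. The remaining harmonic Ritz values are the points at which $M(t)$ is singular on its invariant subspace $N^\perp$. If (a) holds in this sense, the first paragraph of the proof, applied on $N^\perp$, shows that $M(\tilde\theta_{\pm1})$ is positive semidefinite and singular there, and hence on $\mathbb R^k$. Then (3) still yields (b) and the two formulas, and every harmonic Ritz vector for $\tilde\theta_{\pm1}$ is a refined Ritz vector for $\xi$.

The implication from (b) to (a), however, is false under this extension. For $A=\operatorname{diag}(0,3)$, $V=I$ and $\xi=1$ we have $\nu_\xi=1$ and $\sigma=\xi-\nu_\xi=0$. The only remaining harmonic Ritz value is $3$, whereas $\xi+\nu_\xi=2$.

### 3.3 Discussion

Completing the square as in (3) is common to all the proofs; see [9, (7)] and [2, (22)]. In [9] the relation between the radius of the interval and the residual norm is traced to Lehmann. This step shows that a harmonic Ritz vector is a Ritz vector of $(A-\xi I)^2$, with $\xi$ the midpoint. The real task is to show that the *nearest* harmonic Ritz value corresponds to the *smallest* Ritz value of $(A-\xi I)^2$, and here the proofs differ.

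In [9] this is deduced from the optimality of Lehmann's intervals. That theorem, which is quoted there without proof, concerns all symmetric matrices that are compatible with the data on $\mathcal V$.

In [1, 2] one works with the reciprocals $1/(\tilde\theta-\sigma)$, which are eigenvalues of a definite pencil, and uses the extremal principle

$$\frac1{\tilde\theta_1-\sigma}=\max_{u\in\mathcal V\setminus\{0\}}\frac{u^T(A-\sigma I)u}{u^T(A-\sigma I)^2u}$$

and its counterpart for $\tilde\theta_{-1}$. These are the first cases of the minmax property in [9, Lemma 3.2], derived there by a Cholesky reduction of the pencil. An inequality for this quotient is then converted into one for the residual, or the reverse, while keeping track of equality. In [2] this gives the implication from (b) to (a). In [1] a second computation gives the converse, and the vector is identified.

Our proof puts observation (2) in place of these steps. It needs no reciprocals, no second quotient and no theory of definite pencils, not even the reality of their eigenvalues. Because (2) is an equivalence, there is no separate converse to prove. Because the vectors are read off from one null space, multiple harmonic Ritz values need no separate treatment. The only spectral fact used is that the smallest eigenvalue of a symmetric matrix is the minimum of its quadratic form on the unit sphere, attained exactly at the corresponding eigenvectors.

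The ingredients are classical, and we claim only their use for this theorem. Concavity of the smallest eigenvalue is standard. The interval on which a symmetric pencil is positive definite is familiar from trust region problems, see for example [6]. Davies and Plum [2, Lemma 7] also use a scalar function, namely $\nu_\xi-(\xi-\sigma)$, but they use its monotonicity to solve (b) for $\xi$, and identify the solution afterwards by the extremal principle.

The setting of [1, 2] is a self-adjoint operator $A$ on a Hilbert space, with a finite-dimensional subspace of its domain. Our proof applies there as well: for an orthonormal basis $v_1,\dots,v_k$ of the subspace, take $M(t)$ to be the Hermitian matrix with entries $\langle(A-t)v_j,(A-\sigma)v_i\rangle$.

## 4 A priori error estimation

The two a priori bounds of [9] can also be read off from (1). We use the sign of a quadratic polynomial on the spectrum, as in the proof of the Temple–Kato inequality [4]. Nothing in this section is needed for Theorem 3.1.

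Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $x_1,\dots,x_n$. In both theorems $\sigma$ is not an eigenvalue, so the rank assumption holds. Put $f_t(\lambda)\equiv(\lambda-\sigma)(\lambda-t)$, so that $M(t)=V^Tf_t(A)V$.

**Theorem 4.1** ([9, Theorem 5.1]). *Suppose that $\tilde\theta_1$ exists and $\lambda_{p-1}<\sigma<\lambda_p\le\tilde\theta_1<\lambda_{p+1}$. Let $q$ minimize $|\lambda_i-\frac12(\sigma+\tilde\theta_1)|$ over $i\ne p$. Then every harmonic Ritz vector $\tilde u_1$ for $\tilde\theta_1$ satisfies*

$$\tan^2\angle(\tilde u_1,x_p)\le\frac{(\lambda_p-\sigma)(\tilde\theta_1-\lambda_p)}{(\lambda_q-\sigma)(\lambda_q-\tilde\theta_1)} .$$

*Proof.* Let $t=\tilde\theta_1$ and $\alpha=\angle(\tilde u_1,x_p)$. For $i\ne p$ we have $f_t(\lambda_i)\ge f_t(\lambda_q)>0$. Hence

$$0=\tilde u_1^Tf_t(A)\tilde u_1\ge f_t(\lambda_p)\cos^2\alpha+f_t(\lambda_q)\sin^2\alpha .$$

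It follows that $\cos\alpha\neq0$ and $\tan^2\alpha\le-f_t(\lambda_p)/f_t(\lambda_q)$. ∎

For the harmonic Ritz value we keep the test vector of [9]. The sign of $\varphi$ replaces the minmax property used there.

**Theorem 4.2** ([9, Theorem 5.2]). *Suppose that $\lambda_{p-1}<\sigma<\lambda_p$ and $\tau\equiv\tan^2\angle(\mathcal V,x_p)<(\lambda_p-\sigma)/(\sigma-\lambda_1)$. Then $\tilde\theta_1$ exists and*

$$0\le\tilde\theta_1-\lambda_p\le\delta\equiv\tau\max_i\frac{(\lambda_i-\sigma)(\lambda_i-\lambda_p)}{(\lambda_p-\sigma)+\tau(\lambda_i-\sigma)} .$$

*Proof.* The denominators are positive by the assumption on $\tau$, and the term $i=p$ shows that $\delta\ge0$. For $t=\lambda_p+\delta$ and every $i$,

$$f_t(\lambda_p)+\tau f_t(\lambda_i)=\tau(\lambda_i-\sigma)(\lambda_i-\lambda_p)-\delta\big[(\lambda_p-\sigma)+\tau(\lambda_i-\sigma)\big]\le0 .$$

Scale the orthogonal projection of $x_p$ on $\mathcal V$ to the form $v=x_p+e$, with $e\perp x_p$ and $\|e\|^2=\tau$. Then

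$$v^Tf_t(A)v\le f_t(\lambda_p)+\tau\max_if_t(\lambda_i)\le0 .$$

So $\varphi(t)\le0<\varphi(\sigma)$, and $\varphi$ has a zero in $(\sigma,t]$. By (2) this zero is $\tilde\theta_1$. For $\sigma<s<\lambda_p$ the matrix $f_s(A)$ is positive definite, and so is $M(s)$. Hence $\tilde\theta_1\ge\lambda_p$. ∎
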